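# A lower bound and a limiting convergence curve for the Concus–Golub–Widlund method on problems with an outflow layer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a Dirichlet problem for a convection-diffusion equation with Péclet number $A$ be solved, in exact arithmetic, by the Lanczos method of Concus, Golub and Widlund. The region is convex and piecewise smooth, the flow is smooth and free of recirculation, and the right-hand side is a fixed smooth function which produces an outflow layer. There is then a sequence $\theta_k$, independent of $A$, such that the squared relative energy error in step $k$ approaches $2/(e^{2s}+(-1)^k)$ when $A\to\infty$ and $\theta_k/A\to s>0$. For every such problem $\theta_k=O(k^2)$. Hence no method based on the same Krylov spaces attains a fixed accuracy in fewer than const. $A^{1/2}$ steps. In each dimension a flow is constructed for which $O(A^{1/2})$ steps suffice for all right-hand sides. For uniform flow in a square, where Widlund measured the growth $A^{0.69}$, the number of steps is asymptotic to an explicit multiple of $A^{2/3}(\log A)^{-1/6}$, under a generic condition on the corner values of the right-hand side.

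## 1. Introduction

We ask how many steps the Lanczos method of Concus and Golub [6] and Widlund [20] must take on a given equation

$$Lu\equiv-\Delta u+ABu=f,\qquad Bu=\tfrac12[\operatorname{div}(bu)+b\cdot\nabla u],\qquad u\in H_0^1(\Omega), \tag{1.1}$$

when the constant $A$ is large. The symmetric part of $L$ is $M=-\Delta$. We put $\|u\|_M=\|\nabla u\|$, where $\|\cdot\|$ is the $L^2$ norm, and $K=-AM^{-1}B$, $v=M^{-1}f$. Started at zero, the method produces the Galerkin approximation $u^{(k)}$ in the space $S^{(k)}$ spanned by $v,Kv,\dots,K^{k-1}v$. Let

$$E_k=\frac{\|u-u^{(k)}\|_M}{\|u\|_M},\qquad E_k^*=\min_{z\in S^{(k)}}\frac{\|u-z\|_M}{\|u\|_M}.$$

For a fixed $\varepsilon\in(0,1)$, let $k(A,\varepsilon)$ and $k^*(A,\varepsilon)$ be the first indices for which $E_k\le\varepsilon$ and $E_k^*\le\varepsilon$, respectively. The second is a lower bound for every method with iterates in $S^{(k)}$, including GMRES preconditioned by $M$.

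By a *crossing* we mean an integral curve of $b$ in $\Omega$ whose two ends are smooth boundary points with $b\cdot n\ne0$, where $n$ is the outer normal. Our assumptions are the following.

(i) $\Omega\subset\mathbb R^d$ is bounded and convex, and its boundary is smooth outside a closed set of surface measure zero. The data $b$ and $f$ are real, independent of $A$, and $C^\infty$ near $\bar\Omega$.

(ii) There is no recirculation: $b\cdot\nabla\psi>0$ on $\bar\Omega$ for some smooth $\psi$.

(iii) There is an outflow layer: along some crossing, the solution of $Bw=f$ which vanishes at the inflow end does not vanish at the outflow end.

Under these assumptions we show, in §§ 2 and 3, that all convergence curves have the same limiting shape. There is a nondecreasing sequence $\theta_k$, independent of $A$, such that

$$E_k^2=\frac{2}{e^{2s}+(-1)^k}+o(1),\qquad E_k^*=e^{-s}+o(1), \tag{1.2}$$

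whenever $A\to\infty$ and $\theta_k/A\to s\in(0,\infty)$. In § 4 we prove that

$$c\,k^{1+1/d}\le\theta_k\le Ck^2. \tag{1.3}$$

Here and below $c$ and $C$ denote positive constants which may depend on $\Omega$, $b$ and $f$. The left inequality is essentially contained in the estimates of [20] and [10]. The right inequality is our main result. It gives

$$\liminf_{A\to\infty}\frac{k^*(A,\varepsilon)}{\sqrt{A\log(1/\varepsilon)}}\ge c>0, \tag{1.4}$$

with $c$ independent of $\varepsilon$, for each individual problem satisfying (i)–(iii), however smooth its data.

Examples are given in § 5. For every $d\ge2$ we construct an analytic flow in a half ball which satisfies (ii) and for which $O(A^{1/2})$ steps suffice, uniformly in $f$. We also treat $b=(1,0)$ in the unit square. If $f$ is smooth, (iii) holds, and

$$(f(0,0),f(1,0))\ne\pm(f(0,1),f(1,1)), \tag{1.5}$$

then

$$k(A,\varepsilon)\sim\Big(\frac{3\sqrt{c_0}}{2\pi}\,s_\varepsilon A\Big)^{2/3}\Big(\frac23\log A\Big)^{-1/6},\qquad s_\varepsilon=\tfrac12\log(2\varepsilon^{-2}-1), \tag{1.6}$$

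where $c_0=0.7642\ldots$ is the Landau–Ramanujan constant. The same formula holds for $k^*$ with $\log(1/\varepsilon)$ in place of $s_\varepsilon$. Widlund [20, § 4] fitted the exponents $0.60$ and $0.69$ to experiments in one and two dimensions. Those experiments used difference equations, prescribed solutions and floating point arithmetic. Our statements concern the differential equation, a prescribed $f$ and exact arithmetic.

The error bounds of [20] were sharpened by Hageman, Luk and Young [13] and Eisenstat [10]. Higgins, Reed and Szyld [14] compare the method with its minimal residual counterpart. Superlinear upper bounds for elliptic problems are given by Axelsson and Karátson [1] and by Francesconi, Karátson, Lados and Rowlett [11], who also study their sharpness on model problems. The lower bounds of Dereziński, Epperly and Meyer [7] and of Velikanov and Yarotsky [19] are proved for operators and data constructed for that purpose. We know of no earlier lower bound valid for every member of a class such as (i)–(iii).

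The shape (1.2) is deduced from a universality theorem of Eichinger, Lukić and Simanek [9]. That theorem does not determine $\theta_k$, which is a reciprocal Christoffel function. The asymptotics of Máté, Nevai and Totik [16] do not apply either, since our measures have countable support. We use the constrained equilibrium measures of Rakhmanov [17], applied to conjugate gradients by Beckermann and Kuijlaars [3], and write them as superpositions following Buyarov and Rakhmanov [4]. This technique leaves an undetermined factor $e^{o(k)}$, which we must reduce to a constant.

## 2. Derivation of the convergence curve

We extend $H_0^1$ to a complex space and put $T=-iM^{-1}B$, so that $K=-iAT$. The operator $T$ is self-adjoint in the $M$-inner product, and

$$\|Tz\|_M=\|Bz\|_{H^{-1}}\le C\|z\|. \tag{2.1}$$

It is therefore compact. By the minimax principle and Weyl's bound for the Laplacian, its positive eigenvalues satisfy $t_j\le Cj^{-1/d}$. Let $\sigma$ be the spectral measure of $T$ for the vector $v$. It is independent of $A$, and it is even because $B$ and $f$ are real. We have

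$$\|u\|_M^2=\int(1+A^2t^2)^{-1}\,d\sigma(t).$$

In this section we assume only that

$$A\|u\|_M^2\to\gamma\in(0,\infty)\qquad\text{as }A\to\infty. \tag{2.2}$$

This is verified in § 3. Put $y=1/A$ and $m(z)=\int(t-z)^{-1}d\sigma(t)$. Then $m(iy)=iA\|u\|_M^2$. By normality, $m(yz)\to i\gamma$ locally uniformly in the upper half plane. Hence $m$ has the nontangential limit $i\gamma$ at the origin, and

$$\sigma(yJ)/y\to\gamma|J|/\pi \tag{2.3}$$

for each bounded interval $J$. In particular, $\sigma$ has infinite support and no atom at zero.

Let $p_k$ be the orthonormal polynomials of $\sigma$. Each has the parity of its degree. We define

$$D_k(z,w)=\sum_{j<k}p_j(z)p_j(w),\qquad\theta_k=\gamma D_k(0,0).$$

Since there is no atom at zero, $\theta_k\to\infty$.

The Galerkin condition gives $u-u^{(k)}=p_k(T)u/p_k(iy)$. Thus

$$E_k^2=\frac{\int p_k^2\,d\varrho}{|p_k(iy)|^2},\qquad d\varrho=\frac{d\sigma}{\|u\|_M^2(1+A^2t^2)}, \tag{2.4}$$

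where $\varrho$ is a probability measure.

Any real polynomial $P$ of degree at most $k$, with the parity of $k$, is the sum of $(P(iy)/p_k(iy))p_k$ and a polynomial $(1+A^2t^2)R$ with $\deg R\le k-2$. These two terms are orthogonal in $L^2(\varrho)$. We recover the optimality property of [10],

$$E_k^2\,|P(iy)|^2\le\int P^2\,d\varrho. \tag{2.5}$$

This inequality does not require (2.2), and it is trivial if the iteration has terminated.

The error of a general element of $S^{(k)}$ is $(P_1+iP_2)(T)u$, where $P_1$ is real and even, $P_2$ is real and odd, both have degree at most $k$, and $P_1(iy)+iP_2(iy)=1$. Minimizing the two parts separately by (2.5), we find

$$(E_k^*)^{-2}=E_k^{-2}+E_{k-1}^{-2}. \tag{2.6}$$

Two consecutive errors are $M$-orthogonal by parity. Their difference is $R(T)v$, where

$$R(t)=\frac{p_k(t)/p_k(iy)-p_{k-1}(t)/p_{k-1}(iy)}{1+iAt}.$$

By the Christoffel–Darboux formula $R$ is a multiple of $D_k(t,iy)$, and by parity $R(-iy)=\pm1$. Therefore

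$$E_k^2+E_{k-1}^2=\frac1{\|u\|_M^2\,D_k(iy,-iy)}. \tag{2.7}$$

We now use the following theorem from [9]. If a finite measure has compact infinite support, and $\operatorname{Im}m$ has a nontangential limit $\gamma\in(0,\infty)$ at zero, then

$$\frac{D_k(z/\theta_k,w/\theta_k)}{D_k(0,0)}\to\frac{\sin(z-w)}{z-w} \tag{2.8}$$

locally uniformly in $\mathbb C^2$.

Let $C_k(z)$ be the even one of $p_k(z/\theta_k)$ and $p_{k-1}(z/\theta_k)$, normalized by $C_k(0)=1$. For a suitable multiple $S_k$ of the odd one, (2.8) reads

$$S_k(z)C_k(w)-C_k(z)S_k(w)\to\sin(z-w).$$

Setting $w=0$ gives $S_k\to\sin$. Subtracting the relations for $w=\pm\pi/2$ then gives $C_k\to\cos$. The least positive zero of $p_k$ thus has the same asymptotic position on the scales $\theta_k$ and $\theta_{k+1}$. Hence $\theta_{k+1}/\theta_k\to1$.

Let $\theta_k/A\to s$. By (2.2) and (2.3), the measure $\varrho$ converges, in the variable $z=\theta_kt$, to $s\,dz/(\pi(s^2+z^2))$. We restrict the integral in (2.4) to a bounded interval in $z$, pass to the limit, and enlarge the interval. The lower limits of the even and odd members of the pair $E_k^2,E_{k-1}^2$ are then seen to be at least

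$$\frac{1+e^{-2s}}{2\cosh^2s}=\frac2{e^{2s}+1}\qquad\text{and}\qquad\frac{1-e^{-2s}}{2\sinh^2s}=\frac2{e^{2s}-1},$$

respectively. These numbers add up to $2/\sinh2s$. By (2.7) and (2.8), this is also the limit of $E_k^2+E_{k-1}^2$. Both lower bounds are therefore limits, and with (2.6) we obtain (1.2).

By (2.5), the even and the odd errors are each nonincreasing. Since $\theta_{k+1}/\theta_k\to1$, every $s$ can be approached with either parity. It follows that

$$\theta_{k(A,\varepsilon)}\sim s_\varepsilon A,\qquad\theta_{k^*(A,\varepsilon)}\sim A\log(1/\varepsilon). \tag{2.9}$$

## 3. Results on the spectral measure

We now assume (i)–(iii). We shall prove (2.2) and show that $\sigma$ has mass in every interval of length const. $t^2$ near a small $t$.

We begin with three geometric observations.

First, by (ii) every integral curve leaves $\bar\Omega$ in bounded time in both directions. The union of the crossings is open by transversality. It has full measure in $\Omega$, because the curves through the nonsmooth boundary points fill a null set and so, by Sard's theorem, do those through the points with $b\cdot n=0$. By a *tube* we mean a thin bundle of crossings around a given one.

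Second, $Bw=f$ has a solution which is smooth on $\bar\Omega$, if no boundary condition is imposed; cf. Duistermaat and Hörmander [8, § 6.4]. By a partition of unity we may suppose that $f$ has small support. We then integrate forward in a thin flow box until it has left $\bar\Omega$, and cut the solution off there.

Third, near the two ends of a tube there is a smooth function $\phi$ with

$$|\nabla\phi|^2=b\cdot\nabla\phi,\qquad\phi=0\ \text{ and }\ \partial_n\phi=b\cdot n\ \text{ on }\partial\Omega.$$

This Cauchy problem is noncharacteristic because $b\cdot n\ne0$. We keep to a neighborhood where $\nabla\phi\ne0$. For smooth $a$ supported there, and any complex $\zeta$,

$$(-\Delta+\zeta B)(ae^{\zeta\phi})=(\zeta a_1+a_2)e^{\zeta\phi}, \tag{3.1}$$

where $a_1$ and $a_2$ are smooth and independent of $\zeta$.

*The limit in (2.2) exists and is finite.* This is a form of the classical vanishing viscosity limit; see Bardos [2]. We multiply (1.1) by $(C-\psi)u$, with $C>\max\psi$, and integrate by parts. The convection term becomes $\frac A2\int(b\cdot\nabla\psi)u^2$, and the diffusion term is at least $-C\|u\|^2$. Hence $A\|u\|\le C$ for large $A$.

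Let $\varphi\in C_0^\infty(\Omega)$ be supported in a tube. Solve $Bz=\varphi$ in the tube with $z=0$ near the outflow end, and extend $z$ by zero. Let $\chi$ be a cutoff which equals one near the inflow end. On its support $\phi$ is comparable to the distance from the boundary. The function $z_A=z-\chi ze^{-A\phi}$ belongs to $H_0^1$, and (3.1) gives

$$(f,z_A)=(u,(-\Delta-AB)z_A)=-A(u,\varphi)+O(A^{1/2}\|u\|).$$

Thus $A(u,\varphi)\to-(f,z)$. Such functions $\varphi$ span a dense subspace of $L^2$, so $Au$ converges weakly. In particular $A\|u\|_M^2=(f,Au)$ has a finite limit $\gamma$.

To obtain finer information we make the Péclet number complex. For $\kappa>0$ and $\zeta=1+i\kappa$, let $U\in H_0^1$ solve $-\Delta U+\zeta BU=f$, and put $Y=\|U\|_M$. Then $U=(I-\kappa T+iT)^{-1}v$. Since $\gamma<\infty$, the measure $\sigma$ has no atom at zero, and

$$Y^2=\int\frac{d\tilde\sigma(\lambda)}{1+(\lambda-\kappa)^2}, \tag{3.2}$$

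where $\tilde\sigma$ is the image of $t^{-2}d\sigma(t)$ under $\lambda=1/t$. *We claim that*

$$c\le Y\le C\qquad\text{for large }\kappa. \tag{3.3}$$

For the upper bound, note that $U\in H^2$ by convexity; see Grisvard [12, Chap. 3]. We test the equation with $\bar U$, multiply by $\bar\zeta$ and take real parts. This gives

$$Y^2\le\Big|\zeta\int fU\Big|. \tag{3.4}$$

Next we write the equation as $-\Delta U+i\kappa BU=f_1$, where $f_1=f-BU$ and $\|f_1\|\le C(1+Y)$. We test with $\psi\bar U$ and take imaginary parts. Since

$$\operatorname{Re}\int\psi\bar U\,BU=-\tfrac12\int(b\cdot\nabla\psi)|U|^2,$$

assumption (ii) yields

$$\kappa\|U\|\le C(1+Y). \tag{3.5}$$

We place the origin in $\Omega$, so that $x\cdot n\ge c$ on the boundary, and use Rellich's identity

$$\tfrac12\int_{\partial\Omega}(x\cdot n)|\partial_nU|^2+\tfrac{d-2}2Y^2=\operatorname{Re}\int(i\kappa BU-f_1)(x\cdot\nabla\bar U).$$

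For real first order operators $P$ and $Q$, the operator $Q^*P-P^*Q$ is of first order. Hence $|\operatorname{Im}\int BU\,(x\cdot\nabla\bar U)|\le CY\|U\|$, first for $U\in C_0^\infty$ and then by density. With (3.5) we obtain

$$\|\partial_nU\|_{L^2(\partial\Omega)}\le C(1+Y).$$

Finally, let $w$ be a smooth solution of $Bw=f$. Then

$$\zeta\int fU=-\int w\,\zeta BU=-\int wf+\int\nabla w\cdot\nabla U-\int_{\partial\Omega}w\,\partial_nU=O(1+Y).$$

By (3.4), $Y$ is bounded.

For the lower bound, take a tube around the crossing in (iii). Let $a\ge0$ be a smooth nonzero solution of $Ba=0$ supported in the tube. Let $w$ now be the solution of $Bw=f$ in the tube which vanishes at the inflow end. Since $af=\operatorname{div}(baw)$, the integral $\int af$ equals the integral of $(b\cdot n)aw$ over the outflow end. It is nonzero if the tube is thin enough.

With a cutoff $\chi$ which equals one near both ends, put

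$$z=a-\chi ae^{i\kappa\phi}\in H_0^1.$$

Because $\nabla\phi\ne0$, a term $\kappa a_1e^{i\kappa\phi}$ is the divergence of a bounded field plus a bounded function. By $Ba=0$ and (3.1), $(-\Delta+i\kappa B)z$ is therefore bounded in $H^{-1}$. In other words, $\|(I-\kappa T)z\|_M\le C$. By (2.1), also $\|Tz\|_M\le C$. Hence

$$|(f,z)|=|(U,(I-\kappa T-iT)z)_M|\le CY.$$

The left side tends to $|\int af|>0$ by the Riemann–Lebesgue lemma. This proves (3.3).

By (3.2), the upper bound in (3.3) and symmetry, $\tilde\sigma$ has bounded mass on unit intervals. The part of (3.2) with $|\lambda-\kappa|\ge R/2$ is therefore $O(1/R)$. We fix $R$ so large that the lower bound in (3.3) gives

$$\tilde\sigma\big((jR,(j+1)R)\big)\ge c\qquad\text{for all large }j. \tag{3.6}$$

In the variable $t$, these intervals have mass at least const. times their length. Those which meet $[0,t]$ have length $O(t^2)$. Hence, for small $t$,

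$$\sigma(J)\ge c|J|\qquad\text{for every interval }J\subset[0,t]\text{ with }|J|\ge Ct^2. \tag{3.7}$$

In particular $\sigma([0,1/A])\ge c/A$. Thus $\gamma>0$, and the proofs of (2.2) and (1.2) are complete.

## 4. Results on the number of iterations

Lower bounds for $\theta_k$ come from trial polynomials. Let $\Theta_{k+1}/\Theta_k\to1$. Suppose that for even $k$ there are even real polynomials $P_k$, of degree at most $k$ and with real zeros, such that $|P_k|\le1$ on the support of $\sigma$ and

$$\liminf_{k\to\infty}|P_k(is/\Theta_k)|\ge\cosh s\qquad\text{for all }s>0. \tag{4.1}$$

*Then, under (2.2),*

$$\liminf\theta_k/\Theta_k\ge1. \tag{4.2}$$

Otherwise $\theta_k\le\lambda\Theta_k$ for some $\lambda<1$ and infinitely many even $k$. We take $A=\theta_k/s$. Since $|P_k(iy)|$ increases with $y$, (1.2) and (2.5) give $2/(e^{2s}+1)\le\cosh^{-2}(s/\lambda)$. This is false for large $s$.

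The polynomials of [20, § 3] are, in our variable,

$$P_k(t)=\cos\big((k-2j)\arccos(t/\bar t\,)\big)\prod_{i\le j}(1-t^2/t_i^2).$$

With $j=\lfloor k/4\rfloor$ and $\bar t=Ck^{-1/d}\ge t_j$, they satisfy (4.1) for $\Theta_k=k/(2\bar t\,)$. This proves the left inequality in (1.3).

For sharp bounds we need more notation. Let $\mathcal K\subset(0,\infty)$ be a set whose counting function is asymptotic to

$$\nu(\kappa)=c\kappa^\alpha(\log\kappa)^{-q},\qquad\alpha>0,\quad q\ge0.$$

We call $\mathcal K$ *regular* if, as $\kappa\to\infty$,

- it has $(\alpha+o(1))\nu(\kappa)\log^{-4}\kappa$ points in $[\kappa,\kappa+\kappa\log^{-4}\kappa)$, and
- its points in $[\kappa,2\kappa]$ are at least $\kappa^{-C}$ apart.

For large $k$ we define $\tau=\tau_k\to0$ and $\Theta_k$ by

$$\nu(1/\tau)=\frac{Wk}\pi,\qquad\Theta_k=\frac{\beta k}\tau,\qquad W=\int_0^{\pi/2}\cos^\alpha x\,dx,\qquad\beta=\frac\alpha{\alpha+1}. \tag{4.3}$$

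For example, $\nu=c\kappa$ gives $\Theta_k=k^2/(2\pi c)$. Let $X=\{\pm1/(\tau\kappa):\kappa\in\mathcal K\}$. On each set $|x|\ge c$, the counting measure of $X$, divided by $k$, converges weakly to the measure with density

$$(\alpha W/\pi)\,|x|^{-\alpha-1}. \tag{4.4}$$

Let $g(z)=\log|z+\sqrt{z^2-1}|\ge0$ be the Green function of the complement of $[-1,1]$. The arcsine distribution $\omega_r$ on $[-r,r]$ has the potential $\int\log|z-x|\,d\omega_r(x)=g(z/r)+\log(r/2)$. We put

$$\mu_{r_0,r_1}=\int_{r_0}^{r_1}\omega_r\,\alpha r^{-\alpha-1}dr,\qquad G(z)=\int_1^\infty g(z/r)\,\alpha r^{-\alpha-1}dr.$$

For $r_0>0$ the density of $\mu_{r_0,r_1}$ is bounded. The substitution $r=|x|/\cos\vartheta$ shows that it does not exceed (4.4), and that the density of the probability measure $\mu_{1,\infty}$ equals (4.4) for $|x|>1$.

The function $G$ is continuous, and harmonic off the real axis. It vanishes on $[-1,1]$ and has Lipschitz constant at most 2 in $|z|\le1/2$. Also $G(iy)\le\beta y$ for $y>0$, and $G(iy)/y\to\beta$ as $y\to0$.

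*There are polynomials satisfying (4.1), with $\Theta_k$ given by (4.3), which are bounded by one on $\tau X\cup\{0\}$.* Regularity is not needed for this. Let $P_k$ be the Chebyshev polynomial, of degree $k/2$ in $t^2$, for the squares of the points of this set, normalized to have maximum modulus one there. The alternation theorem has two standard consequences; cf. [5]. The polynomial $P_k$ takes values in $[-1,1]$ only on the real axis. It also maximizes $|P(iy)|$ among the even real polynomials of degree at most $k$ which obey the same bound.

We compare it with

$$Q(z)=\prod_{x\in X,\ x>1}(1-z^2/x^2)\prod_j(z^2-z_j^2).$$

Here the total degree is $k$, and the points $\pm z_j\in[-1,1]$ are chosen so that their counting measure, divided by $k$, tends to the restriction of $\mu_{1,\infty}$ to $[-1,1]$. Then $k^{-1}\log|Q(z)|$ tends to $G(z)+C_0$ for nonreal $z$, with a constant $C_0$. Truncating the logarithm from below shows that it is at most $C_0+o(1)$ uniformly on $[-1,1]$. Since $Q$ vanishes on the rest of $X$,

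$$\log|P_k(i\tau y_0)|\ge kG(iy_0)-o(k)\qquad\text{for each fixed }y_0>0.$$

The function $h_k=g\circ P_k$ is positive and harmonic in the upper half plane, and $|P_k(iy)|=\cosh h_k(iy)$. By the Poisson representation, $h_k(iy)/y$ is nonincreasing. Therefore

$$h_k(is/\Theta_k)\ge s\,G(iy_0)/(\beta y_0)-o(1).$$

Letting $y_0\to0$, we obtain (4.1).

The upper bound for $\theta_k$ rests on a converse. Put $\ell=\log k$ and $\delta=e^{-9}/4$. *Let $\mathcal K$ be regular, and let $F=F_k$ be polynomials of degree at most $k$, given for infinitely many $k$, such that*

(a) *$|F(x)|\le k^C$ for $x\in X$ with $|x|\ge1/k$;*

(b) *every point of $[-\ell^3/k,\ell^3/k]$ is within $\delta/k$ of a point where $|F|\le1$.*

*Then*

$$\limsup_{k\to\infty}|F_k(is/(\beta k))|\le2e^s\qquad\text{for all }s>0. \tag{4.5}$$

We first prove the weaker estimate

$$\log|F(z)|\le kG(z)+o(k),\qquad\text{uniformly for }|z|\le1. \tag{4.6}$$

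Given $\eta>0$, we take $r_0<1$ close to one and a large finite $r_1$, and remove a small neighborhood of zero from $\mu_{r_0,r_1}$. Since $g\ge0$, this can be done so that the remaining measure has mass greater than one and its potential $V$ satisfies

$$V(z)-V(x)\le G(z)+\eta\qquad\text{for }|z|\le1,\quad x\in[-r_1,r_1].$$

Its density does not exceed (4.4). We can therefore select nodes $x_j\in X$ in its support whose counting measure, divided by $k$, converges to it. There are more than $k$ nodes, and $O(k)$ in all.

By regularity, the nodes are at least $k^{-C}$ apart, and at most $Ck(r+\ell^{-4})$ of them lie in an interval of length $r$. Replacing $\log|x|$ by $\log\max(|x|,r)$ thus changes $k^{-1}\sum_{i\ne j}\log|x_j-x_i|$ by $O(r+\ell^{-3})$. We let $k\to\infty$ and then $r\to0$. Uniformly in $j$ and $|z|\le1$, this gives

$$\frac1k\sum_{i\ne j}\log|x_j-x_i|=V(x_j)+o(1),\qquad\frac1k\sum_{i\ne j}\log|z-x_i|\le V(z)+o(1).$$

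Lagrange's formula and (a) now yield (4.6), since $\eta$ was arbitrary.

To remove the term $o(k)$ near the origin, we introduce a barrier. For $\operatorname{Im}z\ge0$ let

$$\Psi(z)=\operatorname{Re}\,(3\xi-\xi^2-\xi^{1+1/\ell}),\qquad\xi=-iz,$$

and let $\Psi(\bar z)=\Psi(z)$. In $|z|\le1/2$ this function has Lipschitz constant at most 7, and in the upper half of that disk its vertical derivative is at least $1/2$. On the real axis it equals $x^2+|x|^{1+1/\ell}\sin(\pi/(2\ell))$. Hence, in the disk,

$$\Psi(z)\ge|z|^2,\qquad\Psi(x)\ge|x|/(e\ell)\quad\text{for real }x\text{ with }|x|\ge1/k. \tag{4.7}$$

By regularity there is a $c_1>0$ such that $[x,x+x\ell^{-3}]$ contains at least $c_1k\ell^{-3}$ points of $X$ whenever $1/k\le x\le1$. These points are at least $k^{-C}$ apart. We put $x_0=\min(1/4,c_1/41)$, fix $\eta\in(0,1)$, and show that for large $k$

$$|F(z)|\,e^{-kG(z)-\eta k\Psi(z)}\le2\qquad\text{for }|z|\le2x_0. \tag{4.8}$$

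Suppose that the maximum of the left side exceeds 2. By (4.6) and (4.7), the left side is less than one for $x_0\le|z|\le2x_0$. By the maximum principle in the two half disks, the maximum is attained at a real point $x$ with $|x|<x_0$. The Lipschitz bounds then give

$$|F(z)|\le|F(x)|\,e^{9k|z-x|}\quad\text{for }|z-x|\le x_0,\qquad|F(x)|>2e^{\eta k\Psi(x)}. \tag{4.9}$$

If $|x|\le\ell^3/k$, we apply Schwarz's lemma to $F-F(x)$ in the disk $|z-x|\le1/k$. It shows that $|F|\ge|F(x)|/2>1$ within $\delta/k$ of $x$. This contradicts (b).

If $|x|>\ell^3/k$, we put $h=|x|\ell^{-3}$ and $J=\lceil40kh\rceil$, so that $J\le41kh$. By the choice of $x_0$ there are $J$ points of $X$ within $h$ of $x$. Let $\Pi$ be the polynomial of degree less than $J$ which interpolates $F$ at these points. Hermite's remainder formula on the circle $|z-x|=4h$, together with (4.9), gives

$$|F(x)-\Pi(x)|\le3^{-J}e^{36kh}|F(x)|\le|F(x)|/2.$$

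By (a) and the separation of the points, $|\Pi(x)|\le k^{CJ}$. Hence $\log|F(x)|\le Ck|x|\ell^{-2}$. But (4.7) and (4.9) give $\log|F(x)|>\eta k|x|/(e\ell)$, a contradiction for large $k$.

This proves (4.8). Since $G(iy)+\eta\Psi(iy)\le(\beta+3\eta)y$ and $\eta$ is arbitrary, (4.5) follows.

*Suppose now that (2.2) and (3.7) hold, and that $\sigma(\{1/\kappa\})\ge\kappa^{-C}$ for all large $\kappa$ in a regular set $\mathcal K$. Then*

$$\limsup\theta_k/\Theta_k\le1. \tag{4.10}$$

Otherwise $\theta_k\ge\lambda\Theta_k$ for some $\lambda>1$ and infinitely many $k$. The polynomial $R_k(t)=D_k(t,0)/D_k(0,0)$ has real zeros, and

$$\int R_k^2\,d\sigma=\gamma/\theta_k\le C\tau/k.$$

The assumption on the atoms shows that $R_k(\tau z)$ satisfies (a). By (3.7) and symmetry, every interval of length $\delta\tau/k$ in $|t|\le2\tau\ell^3/k$ has mass at least $c\tau/k$. Each such interval therefore contains a point where $|R_k|\le C$. Thus a fixed multiple of $R_k(\tau z)$ satisfies (b) as well. By (2.8) and (4.5),

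$$\frac{\sinh\lambda s}{\lambda s}=\lim|R_k(i\lambda s/\theta_k)|\le\limsup|R_k(is/\Theta_k)|\le Ce^s,$$

with $C$ independent of $s$. This is false for large $s$, and (4.10) is proved.

We can now finish the proof of the main result. The interval $(2jR,(2j+1)R)$ contains $O(j^d)$ reciprocals of eigenvalues of $T$. By (3.6), for large $j$ one of them, $\kappa_j$, satisfies $\sigma(\{1/\kappa_j\})\ge cj^{-d-2}$. The numbers $\kappa_j$ form a regular set with $\nu=\kappa/(2R)$. By (4.10),

$$\limsup\theta_k/k^2\le R/\pi.$$

This is the right inequality in (1.3), and (1.4) follows from (2.9).

Assumption (iii) cannot simply be dropped. Suppose that $f=Bw\ne0$ with $w\in H_0^1$, and let $w'$ be the component of $w$ which is $M$-orthogonal to the kernel of $T$. Then $Au\to w'$, and the spectral measure of $Au$ is dominated by that of $w'$. The choice $P=(1-t^2/\|T\|^2)^{k/2}$ in (2.5) shows that $k(A,\varepsilon)$ remains bounded as $A\to\infty$.

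## 5. Results for model problems

For a potential flow $b=\nabla\psi$, a direct computation gives

$$(-\Delta+i\kappa B)(e^{i\kappa\psi/2}w)=e^{i\kappa\psi/2}\big(-\Delta w-\tfrac14\kappa^2|b|^2w\big). \tag{5.1}$$

Thus $1/\kappa$ is an eigenvalue of $T$ exactly when $-\Delta w=\frac14\kappa^2|b|^2w$ has a nonzero solution in $H_0^1$.

We first take $\Omega=(0,1)$, $b=1$, and a smooth $f$ with $\int f\ne0$. The positive eigenvalues are $1/(2\pi j)$, with normalized eigenfunctions $(e^{2\pi ijx}-1)/(2\pi j)$. Their masses are asymptotic to $(\int f)^2/(2\pi j)^2$. Both (4.2) and (4.10) apply with $\nu=\kappa/(2\pi)$, and

$$\theta_k\sim k^2,\qquad k(A,\varepsilon)\sim\sqrt{s_\varepsilon A}.$$

By (4.1) and (2.5), $O(A^{1/2})$ steps suffice for all $f$.

*The exponent $1/2$ can be attained for all right-hand sides in every dimension $d\ge2$.* Our construction uses Maxwell's fish-eye lens; see Luneburg [15]. Let

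$$\Omega=\{|x|<1,\ x_1>0\},\qquad b=\nabla\psi,\qquad\psi=\arccos\frac{1-|x|^2-2x_1}{\sqrt2\,(1+|x|^2)}.$$

With $\rho=2/(1+|x|^2)$, the stereographic map $(Z_0,\dots,Z_d)=(\rho-1,\rho x)$ takes $\Omega$ onto the part $Z_0>0$, $Z_1>0$ of the unit sphere. It multiplies lengths by $\rho$. The function $\psi$ is the spherical distance from $(1,-1,0,\dots,0)/\sqrt2$. Neither this point nor its antipode lies in the closure of the image. Hence $\psi$ is analytic on $\bar\Omega$, $|b|=\rho$, and (ii) holds.

The Euclidean and spherical Laplacians are related by

$$-\Delta(\rho^{(d-2)/2}\Phi)=\rho^{(d+2)/2}\big(-\Delta_S+d(d-2)/4\big)\Phi.$$

By odd reflection in $Z_0$ and $Z_1$, every solution of the eigenvalue problem from (5.1) gives a spherical harmonic, of some degree $l\ge2$. Therefore $\kappa^2=(2l+d-1)^2-1$. The set of these numbers has counting function asymptotic to $\kappa/2$, which gives $\Theta_k=k^2/\pi$. By (4.1) and (2.5),

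$$k(A,\varepsilon)\le(1+o(1))\sqrt{\pi A\operatorname{arccosh}(1/\varepsilon)},$$

uniformly for all nonzero $f\in H^{-1}$. The exponent in (1.4) can thus not be raised for the class (i)–(iii), even if the worst $f$ is chosen for each $A$.

We finally turn to the main test problem of [20], with $b=(1,0)$ in the unit square. Assumption (iii) says that $\int_0^1f(x_1,x_2)\,dx_1$ does not vanish identically. For example, $f=x_2$ satisfies both this condition and (1.5). By (5.1), the positive eigenvalues of $T$ are $1/(2\omega)$, where

$$\omega=\pi\sqrt n,\qquad n=j^2+l^2,\qquad j,l\ge1.$$

The normalized eigenfunctions are $(\sqrt2/\omega)e^{i\omega x_1}\sin\pi jx_1\sin\pi lx_2$.

Only distinct eigenvalues matter. By Landau's theorem in its expanded form (see Serre [18, §§ 1–2]), the number of positive integers up to $x$ which are sums of two squares is

$$\frac x{\sqrt{\log x}}\Big(c_0+\frac{d_1}{\log x}+\dots+\frac{d_4}{\log^4x}+O(\log^{-5}x)\Big),$$

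with certain constants $d_i$. The corresponding numbers $\kappa=2\pi\sqrt n$ therefore form a regular set with

$$\nu(\kappa)=c_0(\kappa/2\pi)^2(2\log\kappa)^{-1/2}.$$

Hence (4.2) holds for this $\nu$.

For the opposite bound we must estimate the masses. We discard every $n$ which has a representation with $\min(j,l)<n^{3/8}$, zero included, and every $n$ with $|\sin\omega|<n^{-1/8}$. Only $O(x^{7/8})$ integers up to $x$ are lost, so the remaining set is regular with the same $\nu$.

Put $f_l(x_1)=f(x_1,0)-(-1)^lf(x_1,1)$. We integrate by parts, using $\omega-\pi j=\pi^2l^2/(\omega+\pi j)$, and obtain

$$\int_0^1f\sin\pi lx_2\,dx_2=\frac{f_l(x_1)+O(l^{-2})}{\pi l},$$

$$\int_0^1f_l\,e^{i\omega x_1}\sin\pi jx_1\,dx_1=\frac j{\pi l^2}\big[(-1)^je^{i\omega}f_l(1)-f_l(0)\big]+O(n/l^4).$$

For the remaining $n$ we have $j\ge n^{3/8}$ and $jl^2\ge cn^{5/4}$. Therefore

$$\int_\Omega f\,e^{i\omega x_1}\sin\pi jx_1\sin\pi lx_2=\frac j{\pi^2l^3}\big[(-1)^je^{i\omega}f_l(1)-f_l(0)+O(n^{-1/4})\big].$$

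By (1.5), the real numbers $f_l(0)$ and $f_l(1)$ are not both zero, for either parity of $l$. It follows that

$$|(-1)^je^{i\omega}f_l(1)-f_l(0)|\ge\max(|f_l(0)|,|f_l(1)|)\,|\sin\omega|\ge cn^{-1/8}.$$

This dominates the error term. The masses are thus bounded below by a fixed negative power of $\kappa$, and (4.10) applies.

With $\alpha=2$ we have $W=\pi/4$ and $\beta=2/3$, and (4.3) gives

$$\theta_k\sim\frac{2\pi}{3\sqrt{c_0}}\,k^{3/2}(\log k)^{1/4}.$$

Inverting this relation in (2.9), we obtain (1.6) and its counterpart for $k^*$. In particular,

$$\frac{k(A,\varepsilon)}{k^*(A,\varepsilon)}\to\Big(\frac{s_\varepsilon}{\log(1/\varepsilon)}\Big)^{2/3}.$$

For $\varepsilon=10^{-7}$ this limit is less than $1.015$. At that tolerance, no choice of iterates from the same Krylov spaces can asymptotically save more than one and a half percent of the steps.
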